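# Plug-in Estimators of Directionally Differentiable Functionals: A Counterexample and a Short Proof of a Corrected Minimax Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Fang (2014, Theorem 3.1) bounds from below the local asymptotic maximum risk of $\phi(\hat\theta_n)$, where $\hat\theta_n$ is regular and $\phi$ is directionally differentiable. The bound is an infimum over deterministic shifts of the efficient Gaussian limit. We show that the theorem is false as stated. In Gaussian location models of growing dimension, with squared loss and a Lipschitz $\phi$, it fails by an arbitrarily large factor. Under the original hypotheses, we give a short proof of a corrected bound in which the shift may be random. The correction is sharp for truncated losses if $\phi$ is defined everywhere, an efficient estimator exists and randomization is allowed. We also prove the original inequality under either of two additional conditions. No purification theorem is used.

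KEYWORDS: Convolution theorem, Directional differentiability, Minimax risk, Randomization

## 1 Introduction

The mean outcome under the best treatment, an endpoint of an identified set, and the monotone curve nearest to a given curve can all be written as $\phi(\theta_0)$, with $\theta_0$ regularly estimable and $\phi$ only directionally differentiable. Such parameters typically have no regular estimators (Hirano and Porter, 2012). Fang (2014) therefore ranks the plug-in estimators $\phi(\hat\theta_n)$, with $\hat\theta_n$ regular, by

$$\mathcal R_\ell(\hat\theta)\equiv\sup_{I\subset_f H}\liminf_{n\to\infty}\sup_{h\in I}E_{n,h}\big[\ell\big(r_n\{\phi(\hat\theta_n)-\phi(\theta_n(h))\}\big)\big],\tag{1.1}$$

where $I$ runs over the finite subsets of the local parameter space $H$. Let $\mathbb G_0$ be the efficient Gaussian limit, $\phi'$ the directional derivative at $\theta_0$, and $\mathbb S$ the space of local perturbations of $\theta_0$. Put

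$$R(u,c)\equiv E\big[\ell\big(\phi'(\mathbb G_0+u+c)-\phi'(c)\big)\big].\tag{1.2}$$

Fang's Theorem 3.1 asserts that every regular $\hat\theta_n$ satisfies

$$\mathcal R_\ell(\hat\theta)\ \ge\ B_{\rm det}\equiv\inf_{u}\sup_{c\in\mathbb S}R(u,c).\tag{1.3}$$

**We do not give a simpler proof of (1.3) at its stated strength, because the statement is false.** In a Gaussian location model on $\mathbf R^{2d}$ with squared loss, we exhibit a real valued Lipschitz $\phi$ and a linear, unbiased, regular $\hat\theta_n$ with

$$\mathcal R_\ell(\hat\theta)\le36\sqrt d\qquad\text{and}\qquad B_{\rm det}\ge d/8 .$$

Thus (1.3) cannot be saved even by a universal constant factor.

Under Fang's hypotheses we prove instead that

$$\mathcal R_\ell(\hat\theta)\ \ge\ B_{\rm mix}\equiv\inf_{Q}\sup_{c\in\mathbb S}\int R(u,c)\,Q(du),\tag{1.4}$$

where $Q$ ranges over tight Borel probability measures. The proof uses the Delta method, the convolution theorem and Tonelli's theorem. We prove the convolution theorem as well. We then recover (1.3) when $R$ is convex in $u$, or when one sequence of perturbations is unfavorable to every $u$. The second condition covers three of Fang's four examples under squared loss and a nondegeneracy requirement.

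The closest earlier work is that of Fang (2014) and Song (2014a,b). Our proof of (1.4) retains the valid opening of Fang's argument, his displays (A.1)–(A.4), which rests on the Delta method of Shapiro (1991) and Dümbgen (1993). An infimum over noise laws already appears in Song (2014a, Lemma 3), for arbitrary estimators of a narrower class of parameters. Song then removes the noise using the purification theorem of Dvoretzky et al. (1951), and Fang adapts that step using Feinberg and Piunovskiy (2006). This is the step that fails.[^1] Our contribution lies in the counterexamples and in identifying cases where purification can be replaced by an elementary argument. Related work includes Ponomarev (2022), whose results we have not examined, and Takatsu and Kuchibhotla (2024), who derive different bounds of van Trees type. We know of no earlier counterexample to (1.3). All references to Fang are to the November 2014 version.

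Section 2 gives the assumptions and the convolution theorem. Section 3 contains the lower bounds, Section 4 the counterexamples, and Section 5 a summary. The proofs are in the appendices.

[^1]: We recall, but have not been able to confirm, that Song later issued a corrigendum restricting his result to convex losses. The idea of replacing purification by Jensen's inequality, used in Theorem 3.2(i), should not be regarded as new.

## 2 Setup and Convolution

### 2.1 Assumptions and Notation

Let $\mathbb D$ and $\mathbb E$ be Banach spaces and $\phi:\mathbb D_\phi\subseteq\mathbb D\to\mathbb E$. Estimators need not be measurable. Their expectations are outer expectations, and $\rightsquigarrow$ denotes weak convergence in the sense of van der Vaart and Wellner (1996). We write $x_+\equiv\max\{x,0\}$, and $\|\xi\|_2\equiv(E\xi^2)^{1/2}$ for a real random variable $\xi$.

**Assumption 2.1** *$H$ is a linear subspace of a separable Hilbert space. The laws $\{P_{n,h}:h\in H\}$ of the data satisfy*
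$$\log(dP_{n,h}/dP_{n,0})=\Lambda_{n,h}-\|h\|_H^2/2 .$$
*Under $P_{n,0}$, the finite dimensional laws of $\{\Lambda_{n,h}\}$ converge to those of a centered Gaussian process $\{\Lambda_h\}$ with covariance $\langle h_1,h_2\rangle_H$.*

**Assumption 2.2** *The parameters $\theta_n(h)\in\mathbb D_\phi$ satisfy $r_n\{\theta_n(h)-\theta_n(0)\}\to\theta_0'(h)$ for each $h$, where $r_n\to\infty$ and $\theta_0':H\to\mathbb D$ is continuous and linear. Moreover, $r_n\{\theta_n(0)-\theta_0\}\to\Delta$ for some $\theta_0\in\mathbb D_\phi$ and $\Delta\in\mathbb S\equiv\theta_0'(H)$.*

**Assumption 2.3** *The estimator $\hat\theta_n$ takes values in $\mathbb D_\phi$ and is regular: there is a tight $\mathbb G$ such that $r_n\{\hat\theta_n-\theta_n(h)\}\rightsquigarrow\mathbb G$ under $P_{n,h}$ for every $h\in H$.*

**Assumption 2.4** *There is a continuous $\phi':\mathbb D\to\mathbb E$ such that $\{\phi(\theta_0+t_nz_n)-\phi(\theta_0)\}/t_n\to\phi'(z)$ whenever $t_n\downarrow0$, $z_n\to z$ and $\theta_0+t_nz_n\in\mathbb D_\phi$.*

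**Assumption 2.5** *The loss $\ell:\mathbb E\to[0,\infty)$ has Lipschitz truncations $\ell\wedge M$ for all $M>0$.*

These are the hypotheses of Fang's Theorem 3.1, namely his Assumptions 2.1–2.3 and 3.1–3.3. We have spelled out the continuity of $\phi'$, which he treats as part of Hadamard directional differentiability and uses in his proof. From Assumption 2.5 we need only that $\ell$ is continuous and nonnegative.

#### 2.1.1 Examples

The bounds depend on $\phi$ only through $\phi'$. The following derivatives are of the kinds in Fang's Examples 2.1, 2.2 and 2.4.

**Example 2.1** (Best Treatment). For the largest of $k$ means, at a point where all are tied, $\mathbb D=\mathbf R^k$ and $\phi'(z)=\max_jz^{(j)}$. Fang takes $k=2$. ■

**Example 2.2** (Interval Regression). At a kink of the identified bound, $\mathbb D=\mathbf R^2$ and $\phi'(z)=(\lambda^\intercal z)_+$ for some $\lambda\ne0$. ■

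**Example 2.3** (Shape Restrictions). Here $\mathbb D=\mathbb E$ is a separable Hilbert space and $\phi'=\Pi_C$ is the metric projection onto a closed convex cone $C$. ■

### 2.2 The Convolution Theorem

The following result goes back to Hájek (1970). For the Banach space version see van der Vaart and Wellner (1996, Theorem 3.11.2). Appendix A contains a proof.

**Theorem 2.1** *Under Assumptions 2.1–2.3, $\mathbb G\overset d=\mathbb G_0+\mathbb U$ for independent tight $\mathbb G_0$ and $\mathbb U$, where $f(\mathbb G_0)\sim N(0,\|f\circ\theta_0'\|^2)$ for every $f$ in the dual space $\mathbb D^*$.*

The law of $\mathbb G_0$ does not depend on the estimator. We call the law of any such $\mathbb U$ a *noise law* of $\hat\theta_n$. The quantities in (1.1)–(1.4) are now defined, with $u\in\mathbb D$ and $Q$ a law on $\mathbb D$. By Fatou's lemma, $R$ is lower semicontinuous and hence Borel. Taking point masses for $Q$ shows that $B_{\rm mix}\le B_{\rm det}$.

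## 3 The Lower Bounds

### 3.1 Random Shifts

**Theorem 3.1** *Let Assumptions 2.1–2.5 hold, and let $Q$ be a noise law of $\hat\theta_n$. Then*

$$\mathcal R_\ell(\hat\theta)\ \ge\ \sup_{c\in\mathbb S}\int R(u,c)\,Q(du)\ \ge\ B_{\rm mix}.\tag{3.1}$$

*The first inequality is an equality if $\ell$ is bounded.*

Since $B_{\rm mix}\ge\sup_{c\in\mathbb S}\inf_uR(u,c)$, the claim (1.3) also becomes true if its infimum and supremum are interchanged.

Weak convergence gives no upper bound on an unbounded loss, so we state sharpness for truncated losses.

**Corollary 3.1** *Let Assumptions 2.1, 2.2, 2.4 and 2.5 hold with $\mathbb D_\phi=\mathbb D$, and suppose that some regular estimator has limit $\mathbb G_0$. Then*

$$\inf_{\hat\theta}\ \sup_{M>0}\ \mathcal R_{\ell\wedge M}(\hat\theta)=B_{\rm mix},$$

*where the infimum is over regular estimators that may use an auxiliary random draw independent of the data.*

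The corollary concerns the given local experiment. It does not supply a data driven choice of $Q$.

### 3.2 Deterministic Shifts

Either of the following conditions restores Fang's conclusion.

**Theorem 3.2** *Let Assumptions 2.1–2.5 hold. Suppose that either*

*(i) $R(\cdot,c)$ is convex for every $c\in\mathbb S$; or*

*(ii) there is a sequence $\{c_j\}$ in the closure $\overline{\mathbb S}$ such that $\liminf_jR(u,c_j)\ge B_{\rm det}$ for every $u\in\mathbb D$.*

*Then $B_{\rm mix}=B_{\rm det}$, and (1.3) holds.*

Condition (i) holds if $\phi'$ is real valued and convex and $\ell$ is convex and nondecreasing. Condition (ii) holds for every loss if $\phi'$ is linear, because $R$ then does not depend on $c$. Convexity of $\ell$ alone is not sufficient, as Theorem 4.1 will show.

#### 3.2.1 Examples Revisited

Let Assumptions 2.1–2.4 hold and $\ell=\|\cdot\|_{\mathbb E}^2$. Appendix B verifies condition (ii) in the three cases below. In each case (1.3) is valid, and its infimum is attained at $u=0$.

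**Example 2.1 (Continued).** If $k=2$ and $\mathbb G_0$ has nonsingular covariance, both bounds equal $\max_j\operatorname{Var}(\mathbb G_0^{(j)})$. ■

**Example 2.2 (Continued).** If $\mathbb G_0$ has nonsingular covariance, both bounds equal $\operatorname{Var}(\lambda^\intercal\mathbb G_0)$. ■

**Example 2.3 (Continued).** If $\mathbb S$ is dense in $\mathbb D$, both bounds equal $E\|\Pi_L\mathbb G_0\|^2$, where $L$ is the closed linear span of $C$. ■

## 4 Counterexamples

### 4.1 The Gaussian Location Model

Let $X_1,\dots,X_n$ be i.i.d. $N(\theta,\Sigma)$ in $\mathbf R^p$, with $n\ge2$ and $\Sigma$ known and nonsingular. Take $H=\mathbf R^p$ with inner product $h_1^\intercal\Sigma^{-1}h_2$, and set $\theta_n(h)=h/\sqrt n$ and $r_n=\sqrt n$. Assumptions 2.1 and 2.2 hold with $\theta_0=\Delta=0$ and $\mathbb S=\mathbb D=\mathbf R^p$, and $\mathbb G_0\sim N(0,\Sigma)$. Any continuous, positively homogeneous $\phi:\mathbf R^p\to\mathbf R$ satisfies Assumption 2.4 with $\phi'=\phi$.

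All our estimators have the form

$$\hat\theta_n=\bar X_n+\mathbb U/\sqrt n,\qquad\mathbb U\text{ a fixed measurable function of }X_1-X_2.\tag{4.1}$$

They use no auxiliary randomization. The difference $X_1-X_2$ is independent of $\bar X_n$, and its law is free of $\theta$. Hence Assumption 2.3 holds, and for every $n\geq2$ and every $\theta$,

$$\sqrt n\{\phi(\hat\theta_n)-\phi(\theta)\}\overset d=\phi(\mathbb G_0+\mathbb U+c)-\phi(c),\qquad c=\sqrt n\,\theta,\tag{4.2}$$

with $\mathbb G_0$ and $\mathbb U$ independent.

### 4.2 Squared Loss

Let $p=2d$ and $\Sigma=\operatorname{diag}(I_d,I_d/2)$. For $z=(x,y)\in\mathbf R^d\times\mathbf R^d$ define

$$q(z)\equiv\|x\|^2-\|y\|^2,\qquad\phi(z)\equiv\big\{|q(z)|+d^{-1/2}\|z\|^2\big\}^{1/2}.$$

Let $Y_i$ consist of the last $d$ coordinates of $X_i$, and take $\mathbb U=(0,Y_1-Y_2)/\sqrt2$ in (4.1).

**Theorem 4.1** *With these choices and $\ell(t)=t^2$, Assumptions 2.1–2.5 hold, $\phi$ is Lipschitz, and*

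$$\mathcal R_\ell(\hat\theta)\le36\sqrt d,\qquad d/8\le B_{\rm det}<\infty .$$

*In particular, (1.3) fails for $d>288^2$, and $B_{\rm det}/\mathcal R_\ell(\hat\theta)\to\infty$ as $d\to\infty$.*

The efficient estimator is noisier in the first block than in the second, which biases $q$ by $d/2$. Adding noise to the second block removes this bias at every $c$ simultaneously. No fixed shift does so. Since $\Sigma$ is nonsingular, the example also contradicts Fang's Corollary 3.1. Adding his Lipschitz condition on $\phi'$ (his Assumption 3.4) does not help.

**Remark 4.1.** The error in Fang's proof is the second inequality of his display (A.9). It rests on a step of the form

$$\max_j\int_0^1f_j(u^*(y))\,dy\ \ge\ \inf_{u\in\operatorname{range}(u^*)}\max_jf_j(u).$$

Let $u^*$ take the values $0$ and $1$ on sets of measure $1/2$, with $f_1(u)=u$ and $f_2(u)=1-u$. The left side is $1/2$ and the right side is $1$. Purification writes the noise as a function of an auxiliary random variable, but that function need not be constant. ■

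### 4.3 Bounded Losses

The bound can also fail in dimension one, and for the best treatment parameter.

**Proposition 4.1** *In each case below, some estimator of the form (4.1) satisfies the stated inequalities.*

*(i) Let $p=1$, $\Sigma=1$, $\phi(z)=|z|$ and $\ell(t)=\min\{1,(3-t)_+\}$. Then $\mathcal R_\ell(\hat\theta)<0.53$ and $B_{\rm det}>0.95$.*

*(ii) Let $p=k$, $\Sigma=I_k$, $\phi(z)=\max_jz^{(j)}$, $\mu\equiv E\phi(\mathbb G_0)$ and $\ell(t)=\min\{1,(|t|-\mu/3)_+\}$. If $\mu>6$, then*

$$\mathcal R_\ell(\hat\theta)\le\frac12+\frac{72}{\mu^2},\qquad B_{\rm det}\ge1-\frac1{(\mu/6-1)^2}.$$

*Since $\mu\to\infty$ as $k\to\infty$, (1.3) fails for all sufficiently large $k$.*

The loss in (i) is artificial, although Assumption 2.5 permits it. The loss in (ii) is symmetric, vanishes at zero and is nondecreasing in $|t|$.

## 5 Conclusion

When $\phi'$ is nonlinear, the noise in the convolution theorem can lower the maximum risk of a plug-in estimator below that of every deterministic correction. A general lower bound must therefore allow random shifts, and that bound has a short proof. The deterministic bound remains valid under the conditions of Theorem 3.2. Fang's Theorems 3.2–3.4 are upper bounds, which we have neither used nor assessed. In general, however, attaining $B_{\rm det}$ does not establish optimality among regular plug-in estimators.

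## Appendix A Proofs of Main Results

Besides elementary integration theory and the portmanteau theorem, we use the following standard facts.

- **Extended continuous mapping** (van der Vaart, 1998, Theorem 18.11). Let $g_n:\mathbb D_n\subseteq\mathbb D\to\mathbb E$ and let $g:\mathbb D\to\mathbb E$ be continuous. Suppose that $g_n(z_n)\to g(z)$ along every subsequence on which $z_n\in\mathbb D_n$ and $z_n\to z$. If $Z_n\in\mathbb D_n$ and $Z_n\rightsquigarrow Z$ with $Z$ tight, then $g_n(Z_n)\rightsquigarrow g(Z)$.
- **Prohorov's theorem** (van der Vaart and Wellner, 1996, Theorem 1.3.9 and Section 1.4). Two sequences on the same sample spaces that have tight weak limits converge jointly, along a subsequence, to a tight limit.
- **Le Cam's third lemma** (van der Vaart and Wellner, 1996, Section 3.10). If $(Z_n,dP_n'/dP_n)\rightsquigarrow(Z,V)$ under $P_n$ and $EV=1$, then under $P_n'$ the sequence $Z_n$ converges weakly to the law $A\mapsto E[1_A(Z)V]$.
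- **The Itô–Nisio theorem** (Itô and Nisio, 1968). Partial sums of independent symmetric variables in a separable Banach space converge almost surely if their laws are uniformly tight.
- **The Gaussian Poincaré inequality** (Boucheron et al., 2013, Section 3.7). A 1-Lipschitz real function of a standard normal vector has variance at most one.

**Proof of Theorem 2.1:** We use Bickel's characteristic function argument (see Bickel et al., 1993), followed by the usual series expansion of a Gaussian element. Choose an orthonormal sequence $\{e_j\}\subset H$, possibly finite, with dense span. Let $H_0$ be the countable set of its finite rational combinations, and put $Z_n\equiv r_n\{\hat\theta_n-\theta_n(0)\}$. By Prohorov's theorem, along a subsequence,

$$(Z_n,\{\Lambda_{n,h}\}_{h\in H_0})\rightsquigarrow(\mathbb G,\{\Lambda_h\}_{h\in H_0})\quad\text{under }P_{n,0}.$$

The variables $\xi_j\equiv\Lambda_{e_j}$ are i.i.d. $N(0,1)$. Write $\xi\equiv(\xi_1,\dots,\xi_m)^\intercal$ and $S_m\equiv\sum_{j\le m}\xi_j\theta_0'(e_j)$. Almost surely, $\mathbb G$ and all the $S_m$ lie in one closed separable subspace of $\mathbb D$, on which characteristic functionals determine laws.

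For $h=\sum_{j\le m}a_je_j$ with $a\in\mathbf Q^m$, the covariance formula gives $\Lambda_h=a^\intercal\xi$ almost surely. Under $P_{n,h}$ we have $Z_n\rightsquigarrow\mathbb G+\theta_0'(h)$. Fix $f\in\mathbb D^*$ and put $b_j\equiv f(\theta_0'(e_j))$ for $j\le m$. Le Cam's third lemma yields

$$E\big[e^{if(\mathbb G)+a^\intercal\xi-a^\intercal a/2}\big]=e^{ia^\intercal b}\,E\big[e^{if(\mathbb G)}\big].$$

Both sides are entire in $a$, so the identity extends from $\mathbf Q^m$ to $\mathbf C^m$. Setting $a=i(t-b)$ with $t\in\mathbf R^m$ gives

$$E\big[e^{if(\mathbb G-S_m)+it^\intercal\xi}\big]=e^{-\|t\|^2/2}\cdot e^{\|b\|^2/2}E\big[e^{if(\mathbb G)}\big].$$

The right side factors, so $\mathbb G-S_m$ is independent of $\xi$, and hence of $S_m$.

Since $S_m$ is symmetric, it follows that $\mathbb G-2S_m\overset d=\mathbb G$. Thus for every compact $K$,

$$P\big(S_m\notin(K-K)/2\big)\le2P(\mathbb G\notin K).$$

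By the Itô–Nisio theorem, $S_m$ converges almost surely to some $\mathbb G_0$. Independence passes to the limit, so $\mathbb U\equiv\mathbb G-\mathbb G_0$ is independent of $\mathbb G_0$. Finally, $f(\mathbb G_0)$ is centered normal with variance $\sum_jf(\theta_0'(e_j))^2=\|f\circ\theta_0'\|^2$. ■

**Proof of Theorem 3.1:** Fix $h\in H$ and put $c\equiv\theta_0'(h)+\Delta$. Then $r_n\{\theta_n(h)-\theta_0\}\to c$, and $r_n\{\hat\theta_n-\theta_0\}\rightsquigarrow\mathbb G+c$ under $P_{n,h}$. Apply the maps $g_n(z)\equiv r_n\{\phi(\theta_0+z/r_n)-\phi(\theta_0)\}$ to both sequences and subtract. Assumption 2.4 and extended continuous mapping give

$$r_n\{\phi(\hat\theta_n)-\phi(\theta_n(h))\}\rightsquigarrow\phi'(\mathbb G+c)-\phi'(c).$$

By the portmanteau theorem, and then by Theorem 2.1 and Tonelli's theorem,

$$\liminf_nE_{n,h}\big[\ell(r_n\{\phi(\hat\theta_n)-\phi(\theta_n(h))\})\big]\ge E\big[\ell(\phi'(\mathbb G+c)-\phi'(c))\big]=\int R(u,c)\,Q(du).$$

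As $h$ ranges over $H$, $c$ ranges over $\mathbb S$. Taking $I=\{h\}$ in (1.1) proves (3.1). If $\ell$ is bounded, the expectations on the left converge to the right side. Limits commute with maxima over finite sets, which gives equality. ■

**Proof of Corollary 3.1:** An auxiliary draw leaves the likelihood ratios unchanged, so Theorem 3.1 applies to all the estimators considered. Its equality case and monotone convergence give

$$\sup_M\mathcal R_{\ell\wedge M}(\hat\theta)=\sup_{c\in\mathbb S}\int R(u,c)\,Q(du)$$

for any noise law $Q$ of $\hat\theta_n$. It remains to show that every tight $Q$ occurs. Let $\tilde\theta_n$ be regular with limit $\mathbb G_0$, and draw $\mathbb U\sim Q$ independently of the data. Then $\tilde\theta_n+\mathbb U/r_n$ is regular with limit $\mathbb G_0+\mathbb U$. This is immediate if $\mathbb U$ takes finitely many values. The general case follows by approximating $\mathbb U$ in probability by such variables and testing against bounded Lipschitz functions. ■

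**Proof of Theorem 3.2:** It suffices to show that $B_{\rm mix}\ge B_{\rm det}$. Fix a tight $Q$ and put $\beta\equiv\sup_{c\in\mathbb S}\int R(u,c)\,Q(du)$.

(i) For a compact $K$ with $Q(K)>0$, let $u_K$ be the Bochner mean of $Q(\cdot\mid K)$. Each $R(\cdot,c)$ is convex, lower semicontinuous and nonnegative. Jensen's inequality therefore gives $R(u_K,c)\le\beta/Q(K)$ for all $c\in\mathbb S$. Hence $B_{\rm det}\le\beta/Q(K)$. Let $Q(K)\uparrow1$ and take the infimum over $Q$.

(ii) By Fatou's lemma, $c\mapsto\int R(u,c)\,Q(du)$ is lower semicontinuous, so it is at most $\beta$ on $\overline{\mathbb S}$. Applying Fatou's lemma again gives $\beta\ge\int\liminf_jR(u,c_j)\,Q(du)$. Thus every sequence $\{c_j\}\subset\overline{\mathbb S}$ satisfies

$$B_{\rm mix}\ge\inf_u\liminf_jR(u,c_j).\tag{A.1}$$

Under (ii), the right side is at least $B_{\rm det}$. ■

**Proof of Theorem 4.1:** The map $\phi$ is continuous and positively homogeneous, so Section 4.1 verifies Assumptions 2.1–2.4. Squared loss satisfies Assumption 2.5. Put $\epsilon\equiv d^{-1/2}\le1$. We have $\phi(z)\ge\sqrt\epsilon\,\|z\|$ and

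$$|\phi(z)^2-\phi(w)^2|\le2\|z-w\|(\|z\|+\|w\|).$$

Dividing by $\phi(z)+\phi(w)$ shows that $\phi$ is Lipschitz. In particular, $B_{\rm det}\le\sup_cR(0,c)<\infty$.

*Upper bound on the risk.* The vector $W\equiv\mathbb G_0+\mathbb U$ is $N(0,I_{2d})$. Thus $q(W)$ has mean zero and variance $4d$, and

$$E\phi(W)^2\le2\sqrt d+2d\epsilon=4\sqrt d .$$

This bounds the risk at $c=0$. For $c=(c_1,c_2)\ne0$, put $\bar c\equiv(c_1,-c_2)$. Expanding the two quadratic forms gives

$$|\phi(c+W)^2-\phi(c)^2|\le\phi(W)^2+\phi(c)A,\qquad A\equiv\frac{2|\bar c^\intercal W|+2\epsilon|c^\intercal W|}{\phi(c)}.\tag{A.2}$$

It follows that

$$|\phi(c+W)-\phi(c)|\le\phi(W)+A .$$

Indeed, this is trivial if $\phi(c+W)+\phi(c)\le\phi(W)$. Otherwise it follows on dividing (A.2) by $\phi(c+W)+\phi(c)$. Since $\|A\|_2\le2(1+\epsilon)/\sqrt\epsilon\le4d^{1/4}$, we obtain

$$\|\phi(c+W)-\phi(c)\|_2\le6d^{1/4}\quad\text{for all }c .$$

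By (4.2), $\mathcal R_\ell(\hat\theta)\le36\sqrt d$.

*Lower bound on $B_{\rm det}$.* Fix $u$ and put $b\equiv\sup_cR(u,c)^{1/2}$. Let $\mathbb G_1,\dots,\mathbb G_N$ be independent copies of $\mathbb G_0$, and define

$$T_0\equiv-Nu,\qquad T_j\equiv T_{j-1}+u+\mathbb G_j\quad(1\le j\le N).$$

Conditioning on $T_{j-1}$ shows that $\|\phi(T_j)-\phi(T_{j-1})\|_2\le b$. Also $T_N\overset d=\sqrt N\,\mathbb G_0$. Homogeneity and the triangle inequality give

$$N\phi(-u)=\phi(T_0)\le Nb+\sqrt N\,\|\phi(\mathbb G_0)\|_2 .$$

Dividing by $N$ and letting $N\to\infty$ yields $\phi(-u)\le b$. The choice $c=-u$ then gives

$$\|\phi(\mathbb G_0)\|_2\le R(u,-u)^{1/2}+\phi(-u)\le2b .$$

On the other hand, $E\phi(\mathbb G_0)^2\ge Eq(\mathbb G_0)=d/2$. Hence $b^2\ge d/8$ for every $u$. ■

**Proof of Proposition 4.1:** Let $s$ be the sign of the first coordinate of $X_1-X_2$. It equals $\pm1$ with equal probabilities.

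(i) Put $\pi_0\equiv P(|\mathbb G_0|\le2)>0.95$. For every $u$,

$$R(u,-u)=E\ell(|\mathbb G_0|-|u|)\ge\pi_0 .$$

Now take $\mathbb U=5s$. For each $c$, at least one value of $s$ gives $|c+\mathbb U|=|c|+5$. For that value, the error in (4.2) is at least $5-|\mathbb G_0|$, so the loss vanishes if $|\mathbb G_0|\le2$. The risk is therefore at most $1-\pi_0/2<0.53$.

(ii) Put $D_c\equiv\phi(\mathbb G_0+c)-\phi(c)$. If $j$ maximizes $c^{(j)}$, then $\mathbb G_0^{(j)}\le D_c\le\phi(\mathbb G_0)$, so $0\le ED_c\le\mu$. The Poincaré inequality gives $\operatorname{Var}D_c\le1$.

Take $\mathbb U=-V(1,\dots,1)^\intercal$ with $V\equiv\mu/2+s\mu/4$. The error in (4.2) is $D_c-V$. One of the two values of $V$ lies within $\mu/4$ of $ED_c$. For that value, the loss vanishes unless $|D_c-ED_c|>\mu/12$. Chebyshev's inequality bounds the risk by $1/2+72/\mu^2$.

Now fix $u$. If $u^{(j)}\le-\mu/2$ for some $j$, let $c^{(j)}\to\infty$ with the other coordinates of $c$ equal to zero. Then $R(u,c)\to E\ell(\mathbb G_0^{(j)}+u^{(j)})$ by bounded convergence. If there is no such $j$, take $c=0$, where the error $\phi(\mathbb G_0+u)$ has mean at least $\mu/2$. In both cases $\sup_cR(u,c)\ge E\ell(\zeta)$ for some $\zeta$ with $|E\zeta|\ge\mu/2$ and $\operatorname{Var}\zeta\le1$. Since $\ell(t)=1$ for $|t|\ge\mu/3+1$, Chebyshev's inequality gives $E\ell(\zeta)\ge1-(\mu/6-1)^{-2}$. ■

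## Appendix B Results for Examples 2.1–2.3

Let $v$ denote the value claimed in Section 3.2.1. In each example we show that

$$\sup_cR(0,c)\le v\qquad\text{and}\qquad\liminf_jR(u,c_j)\ge v\ \text{ for all }u,$$

for a suitable $\{c_j\}\subset\overline{\mathbb S}$. The first inequality gives $B_{\rm det}\le v$, so the second gives condition (ii). By (A.1), $B_{\rm mix}=B_{\rm det}=v$.

In the first two examples $\mathbb S=\mathbf R^2$. Otherwise a nonzero functional $f$ would vanish on $\mathbb S$, and $f(\mathbb G_0)$ would have variance zero.

**Example 2.1** (Best Treatment). The computation is a case of the moment formula of Clark (1961). Given $c$, label the coordinates so that $r\equiv c^{(1)}-c^{(2)}\ge0$. Write $\mathbb G_0=(Z_1,Z_2)$, with variances $\sigma_1^2$ and $\sigma_2^2$, and $D\equiv Z_2-Z_1\sim N(0,a^2)$, where $a>0$. The squared error at $u=0$ is

$$\max\{Z_1,Z_2-r\}^2=Z_1^2+(D-r)_+(Z_1+Z_2-r).$$

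Now $E[Z_1+Z_2\mid D]=(\sigma_2^2-\sigma_1^2)D/a^2$, and integration by parts gives $E[D(D-r)_+]=a^2P(D>r)$. Therefore

$$R(0,c)=\sigma_1^2+(\sigma_2^2-\sigma_1^2)P(D>r)-rE(D-r)_+\le v .$$

Let $i$ be a coordinate of largest variance, and let $c_j$ be $j$ times the $i$th unit vector. The error at $(u,c_j)$ converges to $\mathbb G_0^{(i)}+u^{(i)}$, whose second moment is at least $v$. Fatou's lemma gives the second inequality. ■

**Example 2.2** (Interval Regression). Since $t\mapsto t_+$ is 1-Lipschitz, $R(0,c)\le v$. With $c_j=j\lambda$, the error converges to $\lambda^\intercal(\mathbb G_0+u)$, whose second moment is at least $v$. Fatou's lemma applies again. ■

**Example 2.3** (Shape Restrictions). The projection $\Pi_C$ is 1-Lipschitz and equals $\Pi_C\circ\Pi_L$. Hence $R(0,c)\le E\|\Pi_L\mathbb G_0\|^2=v$.

Let $\{w_i\}$ be dense in $C$, and put $c_j\equiv w_1+\dots+w_j\in C$. The closed convex sets $C-c_j\subseteq L$ increase with $j$ and contain $C-w_i$ for $i\le j$. Their union is therefore dense in $\overline{C-C}=L$. Consequently, for every $z$,

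$$\Pi_C(z+c_j)-\Pi_C(c_j)=\Pi_{C-c_j}(\Pi_Lz)\to\Pi_Lz .$$

By Fatou's lemma, $\liminf_jR(u,c_j)\ge E\|\Pi_L(\mathbb G_0+u)\|^2=v+\|\Pi_Lu\|^2\ge v$. ■
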